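\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbU}{\mathbb U}
\newcommand{\bbV}{\mathbb V}
\newcommand{\calc}{\mathcal C}
\newcommand{\cald}{\mathcal D}
\newcommand{\sfp}{{\sf p}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Unconditional moments in partial quasi likelihood analysis:\\
the exact gap between maximum likelihood\\ and Bayesian estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\ \
Partial quasi likelihood analysis handles a slowly mixing environment by conditioning on it.
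We determine how many moments survive without the conditioning, for a bounded convex parameter domain in $\bbR^\sfp$.
In Yoshida's stochastic regression model with mixing rate $h^{-a}$, the moments of order less than $2a$ converge for both quasi likelihood estimators, and $2a$ cannot be increased.
Above this order the estimators can separate.
For any smooth positive likelihood whose normalized score has bounded moments of all orders, if some estimator has a bounded normalized moment of order $q$, integrated over the parameter, then the maximum likelihood estimator has bounded integrated moments of every order below $q^2/(q+\sfp)$.
We construct stationary regression models that realize every pair of exponents allowed by these bounds.
In particular, for $2/(\sfp+2)<a<1$ there is a smooth identifiable model in which the Bayesian estimator is asymptotically efficient in mean square, while the maximum likelihood estimator has mean squared error of exact order $T^{-a}$ at every parameter value.

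\section{Introduction}

In the theory of Ibragimov and Has'minskii \cite{IH74,IH81}, developed for stochastic processes by Kutoyants \cite{Ku}, one large deviation estimate for the likelihood ratio field controls both the maximum likelihood estimator (MLE) and the Bayesian estimator.
Yoshida's quasi likelihood analysis \cite{Y11,Y21} supplies this estimate as a polynomial type large deviation (PLD) inequality.
It yields convergence of moments for the quasi maximum likelihood estimator (QMLE) and the quasi Bayesian estimator (QBE).
Ogihara \cite{Og} treats general loss functions, and Chan and Ing \cite{CI} give moment bounds for least squares estimators under a conditional small ball condition on the design.
These results are sufficient conditions, and those covering both estimators derive them from the same inequality.

Yoshida \cite{Y18} asked how the two estimators behave when a component of the model mixes too slowly for the usual verification of the PLD inequality.
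His partial quasi likelihood analysis conditions on that component and gives convergence of conditional moments.
For a stochastic regression model whose slow component has mixing rate $O(h^{-a})$, with any $a>0$, he proved that the QMLE and the QBE have the same normal limit.
Unconditional moments, and hence the ordinary risks, are not covered.
In learning theory, Ziemann and Tu \cite{ZT} show that, under their hypotheses, mixing affects the excess risk of least squares only through higher order terms.
In the models below, rare long excursions of the environment determine the leading term of the estimation risk.

The purpose of this note is to find exactly how far Yoshida's regression theorem extends to unconditional moments.
Let the parameter domain be bounded and convex, of dimension $\sfp$.
Write $q_M$ for the supremum of the orders at which the $\sqrt T$-normalized error of the MLE has bounded moments, integrated over the parameter.
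Write $q_B$ for the best such exponent among all estimators.
It is attained by the posterior median, and by the posterior mean if $q_B>1$.
Among Yoshida's regression models with mixing rate $O(h^{-a})$, exogenous covariates and uniform identifiability, the finite pairs that occur are precisely those satisfying
\begin{equation}\label{region}
\max\Big\{2a,\ \frac{q_B^2}{q_B+\sfp}\Big\}\ \le\ q_M\ \le\ q_B .
\end{equation}
The bound $q_M\ge q_B^2/(q_B+\sfp)$ needs neither a regression structure nor mixing.
It holds for every smooth positive likelihood whose normalized score has bounded moments of all orders.
The main part of the note is the construction showing that nothing more than (\ref{region}) is true.
When $q_B>\max\{q_M,1\}$, the Bayesian estimator in these models has convergent moments of orders at which the PLD inequality is false.

Poor behavior of the MLE is well known in irregular models \cite{IH81,LC} and in high dimension \cite{AJPU}.
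Our models have fixed dimension, bounded smooth coefficients and nondegenerate information, and the MLE is asymptotically normal with the efficient variance.
They use a folded regression surface.
That folds produce rare gross errors is the classical threshold effect of nonlinear modulation \cite[Chapter 8]{WJ}.
We combine a fold with a compression, so that the likelihood has two peaks of almost equal height and very different volume.
To our knowledge, neither the exponent $q^2/(q+\sfp)$ nor the region (\ref{region}) has appeared before.

Section \ref{s2} proves the general comparison between the estimators.
Section \ref{s3} proves an unconditional PLD inequality under the hypotheses of \cite{Y18}.
Section \ref{s4} gives the examples and the description of the attainable exponents.

\section{Moment exponents}\label{s2}

\subsection{Estimators}

Throughout, $\Theta\subset\bbR^\sfp$ is a nonempty bounded open convex set of diameter $D$, and $T\ge1$.
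The Lebesgue measure of $A$ is $|A|$, and $B(x,r)$ is an open ball.
Positive constants $c,C$ may change from line to line and never depend on $T$.
Shrinking $\Theta$ towards $\theta$ shows that
\begin{equation}\label{vol}
|\Theta\cap B(\theta,r)|\ge c\,r^\sfp\qquad(\theta\in\Theta,\ 0<r\le1).
\end{equation}

Let $\bbH_T$ be a random field, continuous on $\overline\Theta$.
The QMLE $\hat\theta_T$ is any measurable maximizer of $\bbH_T$ on $\overline\Theta$.
Fix a continuous prior density $\varpi$, bounded and bounded away from zero.
Let $\Pi_T$ be the probability measure on $\Theta$ proportional to $\exp(\bbH_T(\theta))\varpi(\theta)d\theta$.
Its mean $\tilde\theta_T$ is the QBE, and its coordinatewise median is denoted by $\check\theta_T$.
For a true value $\theta^*\in\Theta$, put $\hat u_T=\sqrt T(\hat\theta_T-\theta^*)$, define $\tilde u_T$ and $\check u_T$ likewise, and let
\[
R_T(q)=\int_\Theta\big|\sqrt T(\theta-\theta^*)\big|^q\,\Pi_T(d\theta).
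\]
Then
\begin{equation}\label{meanmed}
|\tilde u_T|^q\le R_T(q)\quad(q\ge1),\qquad
|\check u_T|^q\le2\sfp^{q/2}R_T(q)\quad(q>0).
\end{equation}
The first inequality is Jensen's.
For the second, consider the coordinate of $\check\theta_T-\theta^*$ with the largest modulus.
It shows that at least half of the mass of $\Pi_T$ lies at distance at least $\sfp^{-1/2}|\check\theta_T-\theta^*|$ from $\theta^*$.

In the rest of this section, $\exp\bbH_T(\theta)$ is a jointly measurable density of the law $P_\theta$ of the data at time $T$, with respect to a $\sigma$-finite measure.
For a family of estimators $\delta=(\delta_T)$, define
\[
{\sf q}(\delta)=\sup\Big\{q\ge0;\ \sup_{T\ge1}\int_\Theta E_\theta\big[|\sqrt T(\delta_T-\theta)|^q\big]d\theta<\infty\Big\}.
\]
Set $q_M={\sf q}(\hat\theta)$ and $q_B=\sup_\delta{\sf q}(\delta)$.

\subsection{Bayesian estimators}

The following standard observation explains the notation $q_B$.

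\begin{proposition}\label{bayes}
${\sf q}(\check\theta)=q_B$. If $q_B>1$, then also ${\sf q}(\tilde\theta)=q_B$.
\end{proposition}

\begin{proof}
Draw $\theta^*$ from $\varpi$, the data from $P_{\theta^*}$, and then $\theta'$ from $\Pi_T$.
Given the data, $\theta^*$ and $\theta'$ have the same law.
Hence, for any estimator $\delta_T$,
\[
E[R_T(q)]=E\big[|\sqrt T(\theta'-\theta^*)|^q\big]\le2^{q+1}E\big[|\sqrt T(\delta_T-\theta^*)|^q\big].
\]
Now use (\ref{meanmed}) and the bounds on $\varpi$.
\end{proof}

\subsection{Maximum likelihood estimator}

\begin{description}
\item[{[S]}] $\bbH_T$ is of class $C^1$ on $\Theta$, and for every $n\ge1$,
\[
\sup_{T\ge1}\int_\Theta E_\theta\big[|T^{-1/2}\partial_\theta\bbH_T(\theta)|^n\big]d\theta<\infty .
\]
\end{description}
This condition concerns only the score at the true value. It contains no identifiability assumption.

\begin{theorem}\label{general}
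Suppose that $[S]$ holds. Let $q>0$ and suppose that some estimators $\delta_T$ satisfy
$\sup_T\int_\Theta E_\theta[|\sqrt T(\delta_T-\theta)|^q]d\theta<\infty$. Then
\[
\sup_{T\ge1}\int_\Theta E_\theta\big[|\sqrt T(\hat\theta_T-\theta)|^{q'}\big]d\theta<\infty
\qquad\text{for }\ 0<q'<\frac{q^2}{q+\sfp}.
\]
Thus $q_B^2/(q_B+\sfp)\le q_M\le q_B$ if $q_B<\infty$, and $q_M=\infty$ if $q_B=\infty$.
\end{theorem}

\begin{proof}
On $\Theta_T=\sqrt T\Theta$, let $f$ be the probability density proportional to $\exp\bbH_T(v/\sqrt T)$, and let $G=|\nabla\log f|$.
Write $\hat v=\sqrt T\hat\theta_T$ and $v_0=\sqrt T\delta_T$.
Let $E$ denote expectation under the mixture $|\Theta|^{-1}\int_\Theta P_\theta\,d\theta$.
Put
\[
\rho=\Big(\int(1+|v-v_0|)^qf(v)dv\Big)^{1/q}.
\]
By Bayes' formula and the assumptions,
\begin{equation}\label{mix}
\sup_TE[\rho^q]<\infty,\qquad \sup_TE\Big[\int G^nf\,dv\Big]<\infty\quad(n\ge1).
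\end{equation}

We first bound the height of the mode from below.
By Markov's inequality, $f$ gives mass at least $1/2$ to $B(v_0,2^{1/q}\rho)$. Therefore
\begin{equation}\label{height}
f(\hat v)=\max f\ge c\rho^{-\sfp}.
\end{equation}

Next we bound it from above.
The set $K=\hat v+(\Theta-\hat\theta_T)$ is a translate of $\Theta$ whose closure contains $\hat v$, and $K\subset\Theta_T$ by convexity.
Let $k=\sfp+1$.
Following Ibragimov and Has'minskii \cite{IH81}, we work with a root of the likelihood.
Sobolev's inequality for $W^{1,k}(K)\hookrightarrow C_b(K)$, applied to $f^{1/k}$, gives
\[
f(\hat v)\le C\int_K(1+G^k)f\,dv,
\]
where $C$ depends only on $\Theta$.
On $K$ we have $1+|\hat v-v_0|\le(1+D)(1+|v-v_0|)$.
So for $0<q_1<q$, H\"older's inequality yields
\[
|\hat v-v_0|^{q_1}f(\hat v)\le C\int(1+|v-v_0|)^{q_1}(1+G^k)f\,dv\le C\rho^{q_1}g,
\]
where
\[
g=\Big(\int(1+G^k)^{q/(q-q_1)}f\,dv\Big)^{1-q_1/q}.
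\]
Together with (\ref{height}), this gives
\[
|\hat v-v_0|\le C\rho^{1+\sfp/q_1}g^{1/q_1}.
\]
By (\ref{mix}) and Jensen's inequality, every moment of $g$ is bounded in $T$.
Choose $q_1$ so close to $q$ that $q'(1+\sfp/q_1)<q$.
Then H\"older's inequality and (\ref{mix}) give $\sup_TE[|\hat v-v_0|^{q'}]<\infty$.
Since $q'<q$, the assumption on $\delta_T$ completes the proof.
\end{proof}

\begin{corollary}\label{mseupper}
Suppose that $[S]$ holds and that some estimators have integrated mean squared error at most $C/T$. Then
$\int_\Theta E_\theta[|\hat\theta_T-\theta|^2]d\theta=O(T^{-\gamma})$ for every $\gamma<2/(\sfp+2)$.
\end{corollary}

\begin{proof}
We may assume $\gamma>0$. Take $q=2$ and $q'=2\gamma$, and use $|\hat\theta_T-\theta|^2\le D^{2-q'}|\hat\theta_T-\theta|^{q'}$.
\end{proof}

\section{Unconditional polynomial type large deviation}\label{s3}

\subsection{Stochastic regression under partial mixing}

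We recall the setting of \cite[Section 5.1]{Y18}.
On a stochastic basis with filtration $(\mathcal F_t)$, let $w$ be a standard Wiener process and $X$ a progressively measurable $\bbR^{\sf d}$-valued process.
We observe $(X_t,Y_t)_{t\le T}$, where
\begin{equation}\label{model}
Y_t=Y_0+\int_0^tb(X_s,\theta^*)ds+\int_0^t\sigma(X_s)dw_s
\end{equation}
and $S=\sigma\sigma^\star$ is invertible. The random field is
\[
\bbH_T(\theta)=\int_0^Tb(X_t,\theta)^\star S(X_t)^{-1}dY_t-\frac12\int_0^T|\beta(X_t,\theta)|^2dt,
\qquad\beta=\sigma^\star S^{-1}b .
\]

Let $\calc\subset\mathcal F_0$ be a $\sigma$-field, and put $\mathcal B_I=\calc\vee\sigma[X_t,w_t-w_{\inf I};\,t\in I]$.
The partial mixing coefficient $\alpha_\calc(h)$ is a $\calc$-measurable $[0,1/2]$-valued bound for
\[
|P_\calc[A\cap B]-P_\calc[A]P_\calc[B]|\qquad(t\ge0,\ A\in\mathcal B_{[0,t]},\ B\in\mathcal B_{[t+h,\infty)}).
\]
Let $\mu_t$ be a jointly measurable version of the conditional law of $X_t$ given $\calc$.
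The ordinary strong mixing coefficient of the process $(\mu_t)$ is denoted by $\alpha^\mu(h)$.
The next three conditions are equivalent forms of those with the same names in \cite{Y18}, where our $a>0$ is called $\ep_0$.

\begin{description}
\item[{[C1]}] $\beta(x,\cdot)$ is of class $C^4$, and $\sup_\theta\sum_{i=0}^4|\partial_\theta^i\beta(x,\theta)|\le H(x)$ for a measurable $H$ with $\sup_tE[H(X_t)^n]<\infty$ for all $n\ge1$.
\item[{[C2$^\sharp$]}] (i) $E[\alpha_\calc(h)]=O(h^{-L})$ for every $L>0$.

(ii) $\alpha^\mu(h)=O(h^{-a})$.

(iii) There are a probability measure $\nu$ and $\ep_1>0$ such that
\[
\frac1T\int_0^TE[f(X_t)]dt=\nu(f)+o(T^{-\ep_1})
\]
for every measurable $f$ satisfying $|f|\le C(1+H^C)$ for some $C$.
\item[{[C3]}] For some $\chi_0>0$, $\ \nu\big(|\beta(\cdot,\theta)-\beta(\cdot,\theta^*)|^2\big)\ge2\chi_0|\theta-\theta^*|^2$ for all $\theta\in\Theta$.
\end{description}

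We use the version of $\bbH_T$ that is $C^1$ on $\Theta$ and continuous on $\overline\Theta$.
Let $\Gamma=\nu\big((\partial_\theta\beta)^\star\partial_\theta\beta(\cdot,\theta^*)\big)$, and let $\zeta$ be a standard Gaussian vector in $\bbR^\sfp$.
Theorem 5.1\,(ii) of \cite{Y18} states that, under these three conditions,
\begin{equation}\label{clt}
\hat u_T\to^d\Gamma^{-1/2}\zeta\quad\text{and}\quad\tilde u_T\to^d\Gamma^{-1/2}\zeta .
\end{equation}
When $\theta^*$ varies, we add an exogeneity condition.

\begin{description}
\item[{[E]}] $Y_0=0$, the objects $X,w,\calc$ do not depend on $\theta^*$, and $X$ is independent of $w$.
Condition [C3] holds for all $\theta^*\in\Theta$ with the same $\chi_0$.
\end{description}

Let $\bbZ_T(u)=\exp\{\bbH_T(\theta^*+u/\sqrt T)-\bbH_T(\theta^*)\}$ for $u\in\bbU_T=\sqrt T(\Theta-\theta^*)$, and let $\bbV_T(r)=\{u\in\bbU_T;\,|u|\ge r\}$.

\begin{theorem}\label{pld}
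Suppose that $[C1]$, $[C2^\sharp]$ and $[C3]$ hold.
\begin{description}
\item[(i)] There is a constant $C$ such that
\[
P\Big[\sup_{u\in\bbV_T(r)}\bbZ_T(u)\ge e^{-\chi_0r^2/4}\Big]\le\frac C{r^{2a}}\qquad(T\ge1,\ r>0).
\]
Under $[E]$, the constant can be chosen independently of $\theta^*$.
\item[(ii)] If $f$ is continuous and $|f(u)|\le C(1+|u|^q)$ for some $q\in[0,2a)$, then $E[f(\hat u_T)]$ and $E[f(\tilde u_T)]$ converge to $E[f(\Gamma^{-1/2}\zeta)]$.
\end{description}
\end{theorem}

\subsection{Proof of Theorem \ref{pld}}

The first lemma is a simple partial mixing analogue of the Fuk--Nagaev bounds in Rio \cite[Chapter 6]{Rio}.

\begin{lemma}\label{dev}
For bounded measurable $f$ and $\gamma>0$,
\[
P\Big[\Big|\frac1T\int_0^Tf(X_t)dt-\nu(f)\Big|>3\gamma\Big]=O(T^{-a}).
\]
\end{lemma}

\begin{proof}
Let $\cald$ be a $\sigma$-field and $\xi$ a measurable process with $|\xi_t|\le1$ and $E_\cald[\xi_t]=0$.
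Suppose that its $\cald$-conditional mixing coefficients are bounded by $\alpha(h)$, and put $\alpha(0)=1/2$.
Fix integers $k\ge1\vee2a$ and $n\ge4k/\gamma$.
Divide $[0,T]$ into $n$ blocks of length $l=T/n$, where $T\ge n$.
Let $A_i$ be the event that the average of $\xi$ on the $i$th block exceeds $\gamma/2$ in modulus.
The covariance inequality and Chebyshev's inequality give
\[
P_\cald[A_i]\le Cl^{-1}\sum_{0\le h\le l}\alpha(h).
\]
If the average on $[0,T]$ exceeds $\gamma$ in modulus, at least $n\gamma/2\ge2k$ of the $A_i$ occur.
Among them are $k$ with pairwise nonadjacent indices.
For such indices,
\[
P_\cald[A_{i_1}\cap\dots\cap A_{i_k}]\le\prod_jP_\cald[A_{i_j}]+k\alpha(\lfloor l\rfloor).
\]
A union bound and Minkowski's inequality now yield
\[
P\Big[\Big|\frac1T\int_0^T\xi_tdt\Big|>\gamma\Big]
\le C\Big(\frac1l\sum_{0\le h\le l}\|\alpha(h)\|_k\Big)^k+CE[\alpha(\lfloor l\rfloor)].
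\]
We may assume $0\le f\le1$.
For $\xi_t=f(X_t)-\mu_t(f)$ and $\cald=\calc$, the right-hand side is $O(T^{-k})$ by [C2$^\sharp$](i).
For $\xi_t=\mu_t(f)-E[f(X_t)]$ and trivial $\cald$, it is $O(T^{-k\min\{a,1/2\}}+T^{-a})$ by [C2$^\sharp$](ii).
Both are $O(T^{-a})$.
The remaining deterministic difference tends to zero by [C2$^\sharp$](iii).
\end{proof}

Define
\[
\chi_T=\inf_{\theta\in\Theta\setminus\{\theta^*\}}\frac1{T|\theta-\theta^*|^2}\int_0^T|\beta(X_t,\theta)-\beta(X_t,\theta^*)|^2dt .
\]

\begin{lemma}\label{key}
$P[\chi_T<\chi_0]\le CT^{-a}$. Under $[E]$, this is uniform in $\theta^*$.
\end{lemma}

\begin{proof}
With $e=(\theta-\theta^*)/|\theta-\theta^*|$,
\[
\frac{|\beta(x,\theta)-\beta(x,\theta^*)|^2}{|\theta-\theta^*|^2}
=\Big|\int_0^1\partial_\theta\beta\big(x,\theta^*+s(\theta-\theta^*)\big)e\,ds\Big|^2=:g(x;\theta,\theta^*,e).
\]
The function $g$ is Lipschitz in $(\theta,\theta^*,e)$ with constant $C_1H(x)^2$.
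Also $\nu(H^2)<\infty$, by [C1] and [C2$^\sharp$](iii).
Take a finite $\gamma$-net in the bounded set of triples that occur, letting $\theta^*$ vary if [E] holds.
Let $g_j$ be the corresponding functions, and put
\[
f_j=(g_j-C_1\gamma H^2)^+\wedge M.
\]
Every $g$ that occurs dominates one of the $f_j$.
By [C3], $\nu(f_j)\ge3\chi_0/2$ for all $j$ if $\gamma$ is small and then $M$ is large.
Apply Lemma \ref{dev} to these finitely many functions.
\end{proof}

Put
\[
N_T=\sup_{\theta\in\Theta}\Big|\frac1{\sqrt T}\int_0^T\partial_\theta\beta(X_t,\theta)^\star dw_t\Big|,
\qquad K_T=\Big(\frac1T\int_0^TH(X_t)^2dt\Big)^{1/2}.
\]
By [C1] and the Sobolev and Burkholder--Davis--Gundy inequalities, all moments of $N_T$ and $K_T$ are bounded in $T$.
Substituting (\ref{model}) into $\bbH_T$ gives
\begin{equation}\label{quad}
-N_T|u|-\tfrac12K_T^2|u|^2\le\log\bbZ_T(u)\le N_T|u|-\tfrac12\chi_T|u|^2\qquad(u\in\bbU_T).
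\end{equation}

\begin{lemma}\label{good}
For all $\chi,q>0$, $\ \sup_TE[R_T(q)1_{\{\chi_T\ge\chi\}}]<\infty$. Under $[E]$, this is uniform in $\theta^*$.
\end{lemma}

\begin{proof}
Use the lower bound in (\ref{quad}) for $|u|\le(1+N_T+K_T)^{-1}$.
With (\ref{vol}), it gives $\int_{\bbU_T}\bbZ_T\,du\ge c(1+N_T+K_T)^{-\sfp}$.
If $\chi_T\ge\chi$, then $\bbZ_T(u)\le e^{-\chi|u|^2/4}$ for $|u|\ge4N_T/\chi$.
On this event, therefore,
\[
R_T(q)\le(4N_T/\chi)^q+C(1+N_T+K_T)^\sfp .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{pld}]
The set $\bbV_T(r)$ is empty if $r>D\sqrt T$.
Otherwise, by (\ref{quad}) and Lemma \ref{key}, the probability in (i) is at most
\[
P[\chi_T<\chi_0]+P[N_T\ge\chi_0r/4]\le CT^{-a}+Cr^{-2a}\le Cr^{-2a}.
\]
This proves (i). In particular,
\begin{equation}\label{tail}
P[|\hat u_T|>r]\le Cr^{-2a}.
\end{equation}
On $\{\chi_T\ge\chi_0\}$, all moments of $\tilde u_T$ are bounded, by (\ref{meanmed}) and Lemma \ref{good}.
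On the complement, use $|\tilde u_T|\le D\sqrt T$ and Lemma \ref{key}.
Hence $\sup_TE[|\tilde u_T|^{2a}]<\infty$.
Both $f(\hat u_T)$ and $f(\tilde u_T)$ are thus uniformly integrable, and (ii) follows from (\ref{clt}).
\end{proof}

\section{Stochastic regression models that separate the estimators}\label{s4}

\subsection{The attainable exponents}

Let $\mathfrak M_a$ be the class of models (\ref{model}) on $\Theta$ that satisfy [C1], [C2$^\sharp$] with exponent $a$, [C3] and [E].
The dimensions of $X$, $Y$ and $w$ are arbitrary.

\begin{theorem}\label{example}
Let $a>0$ and
\begin{equation}\label{Q}
2a\le Q\le a+\sqrt{a^2+2a\sfp}.
\end{equation}
There is a model in $\mathfrak M_a$ in which $\sigma$ is the identity matrix of size $2\sfp+3$, the function $b$ and each of its $\theta$-derivatives are bounded, and $X$ is bounded and stationary with strong mixing rate $O(h^{-a})$, such that the following hold for some $r_0,T_0>0$.
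\begin{description}
\item[(i)] For every choice of the MLE,
\[
\inf_{\theta^*\in\Theta}P_{\theta^*}\big[|\hat\theta_T-\theta^*|\ge r_0\big]\ge cT^{-a}\qquad(T\ge T_0).
\]
\item[(ii)] For every prior $\varpi$ as in Section \ref{s2} and every $q\in(0,Q)$,
\[
\sup_{T\ge1}\sup_{\theta^*\in\Theta}E_{\theta^*}[R_T(q)]<\infty.
\]
\item[(iii)] For every $q>0$ there is $c_q>0$ such that every estimator $\delta_T$ satisfies
\[
\int_\Theta E_\theta\big[|\sqrt T(\delta_T-\theta)|^q\big]d\theta\ge c_qT^{a(q/Q-1)}\qquad(T\ge T_0).
\]
\end{description}
\end{theorem}

We draw the consequences before giving the construction.

\begin{theorem}\label{main}
The set of pairs $(q_M,q_B)$ realized in $\mathfrak M_a$ is
\[
\Big\{(x,y)\in(0,\infty)^2;\ \max\Big\{2a,\frac{y^2}{y+\sfp}\Big\}\le x\le y\Big\}\ \cup\ \{(\infty,\infty)\}.
\]
\end{theorem}

\begin{proof}
For a model in $\mathfrak M_a$, the Cameron--Martin formula, applied given $X$, shows that $\exp\bbH_T(\theta)$ is the density of the data with respect to their law for $b=0$.
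Under $P_\theta$, the normalized score is bounded in modulus by $N_T$, so [S] holds.
Theorem \ref{general} and the uniform version of (\ref{tail}) show that $(q_M,q_B)$ lies in the stated set.

Conversely, let $(x,y)$ be a finite pair in this set.
Condition (\ref{Q}) is equivalent to $2a\le Q$ and $Q^2\le2a(Q+\sfp)$.
So Theorem \ref{example} applies with $x/2$ in place of $a$ and with $Q=y$.
It gives a model in $\mathfrak M_{x/2}\subset\mathfrak M_a$.
There $q_M=x$ by (i) and (\ref{tail}), and $q_B=y$ by (ii), (iii) and (\ref{meanmed}).
The model $dY_t=\theta^*dt+dw_t$ gives $(\infty,\infty)$.
\end{proof}

\begin{corollary}\label{mse}
Let $2/(\sfp+2)<a<1$. There is a model in $\mathfrak M_a$ with stationary $X$ such that, for every $\theta^*\in\Theta$,
\[
T\,E_{\theta^*}\big[|\tilde\theta_T-\theta^*|^2\big]\to\mathrm{Tr}\,\Gamma^{-1},
\qquad
cT^{-a}\le E_{\theta^*}\big[|\hat\theta_T-\theta^*|^2\big]\le CT^{-a}\quad(T\ge T_0).
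\]
The constants $c$, $C$ and $T_0$ do not depend on $\theta^*$.
\end{corollary}

\begin{proof}
Take the largest $Q$ in (\ref{Q}). It exceeds $2$ because $a>2/(\sfp+2)$.
The limit follows from Theorem \ref{example}(ii), (\ref{meanmed}) and (\ref{clt}).
The lower bound follows from Theorem \ref{example}(i).
For the upper bound, integrate (\ref{tail}) against $2r\,dr$ over $(0,D\sqrt T)$.
\end{proof}

By Corollary \ref{mseupper}, the number $2/(\sfp+2)$ cannot be lowered for integrated risks in any experiment satisfying [S].

\begin{remark}
Both parts of Theorem \ref{pld} are sharp.
In the models of Theorem \ref{example}, the choice $r=r_0\sqrt T/2$ shows that the PLD inequality fails for every exponent $L>2a$, even with threshold $1$.
Moreover, (i) and (\ref{clt}) give
\[
\liminf_{T\to\infty}E[|\hat u_T|^{2a}]\ge E[|\Gamma^{-1/2}\zeta|^{2a}]+cr_0^{2a},
\]
so the moment of order exactly $2a$ does not converge to its Gaussian value.
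For $Q=2a$, no estimator has a bounded integrated moment of order greater than $2a$.
\end{remark}

\subsection{Construction}

A translation and dilation of the parameter changes only constants.
We therefore assume $B(0,15)\subset\Theta$, and prove Theorem \ref{example} with $r_0=1$.
Let $\kappa=2a/Q$. By (\ref{Q}),
\begin{equation}\label{kappa}
0<\kappa\le1,\qquad Q\le2a+\kappa\sfp .
\end{equation}

\paragraph{The regression surface.}
Choose smooth functions $\eta_1,\eta_2,\eta_3:\bbR^\sfp\to[0,1]$ such that
\[
\begin{array}{ll}
\eta_1(y)=1\ \text{ if }|y|\le2,&\eta_1(y)=0\ \text{ if }|y|\ge3,\\
\eta_2(y)=1\ \text{ if }2\le|y|\le3,\quad&\eta_2(y)=0\ \text{ if }|y|\le1\text{ or }|y|\ge4,\\
\eta_3(y)=1\ \text{ if }3\le|y|\le5,&\eta_3(y)=0\ \text{ if }|y|\le1\text{ or }|y|\ge6.
\end{array}
\]
For $\ell\ge1$ and $z\in B(0,14)$, write $\ep=\ell^{-\kappa/2}$ and $y=\theta-z$.
Define $\phi=\phi_{\ell,z}$, with values in $\bbR^{2\sfp+3}$, by the five blocks
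\begin{equation}\label{phi}
\phi(\theta)=\Big(\ep\theta+\eta_1(y)y,\ \ \eta_2(y)y,\ \ \eta_2(y),\ \ \ep\eta_3(y),\ \ \ell^{-1/2}\eta_1(y)\Big).
\end{equation}
The first block compresses the part of $\Theta$ away from $z$ by the factor $\ep$, and lays a neighborhood of $z$ of radius $O(\ep)$ over its image.
The next three blocks exclude other near coincidences.
The last block breaks the tie between the two sheets.

\begin{lemma}\label{geom}
There are $c_0,C>0$, independent of $\ell$ and $z$, with the following properties.
Suppose that $2\ep D\le1$. Let $\theta,\theta'\in\Theta$, $y=\theta-z$, $y'=\theta'-z$ and $\Delta=|\phi(\theta)-\phi(\theta')|$.
\begin{description}
\item[(a)] If $|y|,|y'|\le2$, then $\Delta\ge|\theta-\theta'|$.
\item[(b)] If $|y'|>5$ and $|\theta-\theta'|\le1$, then $\Delta\le C\ep|\theta-\theta'|$.
\item[(c)] $\Delta\ge c_0\ep|\theta-\theta'|$, unless one of $|y|,|y'|$ is less than $2\ep D$ and the other is greater than $5$.
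\end{description}
\end{lemma}

\begin{proof}
In case (a), the first blocks differ by $(1+\ep)(\theta-\theta')$.
In case (b), $\eta_1$ and $\eta_2$ vanish at $y$ and $y'$, and the remaining terms carry the factor $\ep$.

For (c), suppose first that one of the norms lies in $[2,3]$, say $|y|$. Then $\eta_2(y)=1$ and
\[
y-y'=\big(\eta_2(y)y-\eta_2(y')y'\big)-\big(\eta_2(y)-\eta_2(y')\big)y',
\]
so $|\theta-\theta'|\le(1+D)\Delta$.
If both norms are less than $2$, use (a).
If both exceed $3$, the first blocks differ by $\ep(\theta-\theta')$.

By symmetry, it remains to treat $|y|<2$ and $|y'|>3$.
The first blocks then differ by $y+\ep(\theta-\theta')$.
If $|y|\ge2\ep D$, this gives $\Delta\ge\ep D\ge\ep|\theta-\theta'|$.
If $|y|<2\ep D\le1$ and $|y'|\le5$, the fourth blocks differ by $\ep\ge\ep|\theta-\theta'|/D$.
\end{proof}

\paragraph{The environment.}
We use a hard-core thinning of Mat\'ern's type \cite{Ma}.
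Let $\lambda$ be the uniform law on $B(0,14)$.
Take a Poisson process of points $(s,\ell,z)\in\bbR\times[1,\infty)\times B(0,14)$, independent of $w$, with intensity
\[
ds\ \ell^{-2-a}d\ell\ \lambda(dz).
\]
The \emph{cell} of a point is $[s-\ell,s+2\ell)$.
Its middle third $[s,s+\ell)$ is the \emph{core}, and the other two thirds are the \emph{flanks}.
Almost surely, only finitely many cells meet any bounded interval, and all lengths are distinct.
A point is \emph{retained} if its cell meets no longer cell.
Retained cells are disjoint.

A point added at $(s,\ell,z)$ is retained with probability
\[
\pi(\ell)=\exp\Big(-\int_\ell^\infty3(\ell+\ell')\ell'^{-2-a}d\ell'\Big)\in[e^{-6/a},1].
\]
By Mecke's formula \cite[Theorem 4.1]{LP}, the retained points have intensity measure
\begin{equation}\label{intensity}
ds\ \pi(\ell)\ell^{-2-a}d\ell\ \lambda(dz).
\end{equation}

Put $X_t=(1/\ell,z)$ if $t$ is in the core of a retained point $(s,\ell,z)$, and $X_t=0$ otherwise.
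Let $\sigma$ be the identity, and let
\[
b(x,\theta)=\begin{cases}\phi_{\ell,z}(\theta)&\text{if }x=(1/\ell,z)\text{ with }\ell\ge1,\ z\in B(0,14),\\ (\theta,0,0,0,0)&\text{otherwise.}\end{cases}
\]
Take $Y_0=0$ and $\calc=\sigma[X_t;\,t\in\bbR]$, and let the filtration be generated by $\calc$ and $w$.

\begin{lemma}\label{class}
The process $X$ is stationary with strong mixing rate $O(h^{-a})$, and the model belongs to $\mathfrak M_a$.
\end{lemma}

\begin{proof}
Stationarity follows from translation invariance.
For $h\ge12$, let $G_h$ be the event that no cell of length at least $h/4$ meets $[0,h]$. Then
\[
P[G_h^c]\le\int_{h/12}^\infty(h+3\ell)\ell^{-2-a}d\ell\le Ch^{-a}.
\]
On $G_h$, every cell meeting $(-\infty,0]$ lies in $(-\infty,h/4)$, and every cell meeting such a cell lies in $(-\infty,h/2)$.
So on $G_h$, the path $(X_t)_{t\le0}$ agrees with the path constructed from the cells in $(-\infty,h/2)$ alone.
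Likewise, $(X_t)_{t\ge h}$ agrees with the path constructed from the cells in $(h/2,\infty)$.
These two constructions are independent.
Hence the mixing coefficient is at most $3P[G_h^c]$.

Each $\theta$-derivative of $b$ is bounded uniformly in $x$, so [C1] holds with a constant $H$.
We can take $\alpha_\calc(h)=0$ for $h>0$, and $\mu_t$ is the point mass at $X_t$.
This gives [C2$^\sharp$], with $\nu$ the law of $X_0$.
By (\ref{intensity}), the origin is three times as likely to lie in a retained cell as in a retained core.
Thus $\nu(\{0\})\ge2/3$, and [C3] and [E] hold with $\chi_0=1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{example}}

All constants below are independent of $\theta^*$.
Let $\mathcal E_T$ be the event that $[0,T]$ lies in the core of a retained point with $2T\le\ell\le4T$.
There is at most one such point, so (\ref{intensity}) gives
\begin{equation}\label{trap}
P[\mathcal E_T]=\int_{2T}^{4T}(\ell-T)\pi(\ell)\ell^{-2-a}d\ell\ge cT^{-a}.
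\end{equation}
Given $\mathcal E_T$, its mark $z$ has law $\lambda$. For every $\theta$,
\begin{equation}\label{far}
\lambda\{z;\,|\theta-z|\ge7\}\ge1-2^{-\sfp}\ge\tfrac12 .
\end{equation}

\begin{proof}[Proof of (i)]
Split the standard Gaussian vector $\xi=w_T/\sqrt T$ into blocks $\xi_1,\dots,\xi_5$ as in (\ref{phi}).
On $\mathcal E_T$, the MLE minimizes
\[
J(\theta)=\big|\xi+\sqrt T\big(\phi(\theta^*)-\phi(\theta)\big)\big|^2 .
\]
By (\ref{trap}), (\ref{far}) and the independence of $w$, the event
\[
\mathcal E_T\cap\{|\theta^*-z|\ge7,\ |\xi_1|\le1,\ \xi_5\ge1\}
\]
has probability at least $cT^{-a}$. We work on this event.

If $|\theta-\theta^*|\le1$, the last four blocks of $\phi$ vanish at both $\theta$ and $\theta^*$.
Hence $J(\theta)\ge\sum_{i=2}^5|\xi_i|^2$.
Now let
\[
\theta'=z+\frac{\ep(\theta^*-z)+\xi_1/\sqrt T}{1+\ep}.
\]
For large $T$ we have $|\theta'-z|<1$, so $\theta'\in\Theta$ and
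$\phi(\theta')=(\ep\theta^*+\xi_1/\sqrt T,0,0,0,\ell^{-1/2})$.
Since $0<\sqrt{T/\ell}<1\le\xi_5$,
\[
J(\theta')=\sum_{i=2}^4|\xi_i|^2+\big(\xi_5-\sqrt{T/\ell}\big)^2<\sum_{i=2}^5|\xi_i|^2 .
\]
Thus no minimizer of $J$ lies within distance $1$ of $\theta^*$.
\end{proof}

\begin{proof}[Proof of (ii)]
Since $R_T(q)\le(D\sqrt T)^q$, we need only consider large $T$.

\emph{Step 1: reduction to one cell.}
Let $\tau=|\{t\in[0,T];\,X_t=0\}|$.
If $\tau\ge T/2$, then $\chi_T\ge1/2$, and Lemma \ref{good} applies.
It remains to treat $\mathcal A_T=\{\tau<T/2\}$.

Suppose that no retained cell contains $[0,T]$.
Then each retained cell whose core meets $[0,T]$ has a whole flank in $[0,T]$.
These flanks are disjoint, each is as long as its core, and $X=0$ on them.
Hence $\tau\ge T-\tau$.
On $\mathcal A_T$, therefore, $[0,T]$ lies in the cell of one retained point $(s,\ell,z)$, and $\ell\ge T-\tau>T/2$.
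By (\ref{intensity}), for measurable $g\ge0$,
\begin{equation}\label{mecke}
E[1_{\mathcal A_T}g(\ell,z)]\le3\int_{T/2}^\infty\!\int g(\ell,z)\lambda(dz)\,\ell^{-1-a}d\ell .
\end{equation}
On $\mathcal A_T$ we also have $\ep\le CT^{-\kappa/2}$, so Lemma \ref{geom} applies for large $T$.

\emph{Step 2: posterior mass and volume.}
Condition on a path of $X$ in $\mathcal A_T$. Put
\[
v(\theta)=\Big(\sqrt\tau(\theta-\theta^*),\ \sqrt{T-\tau}\big(\phi(\theta)-\phi(\theta^*)\big)\Big),\qquad d(\theta)=|v(\theta)|.
\]
The process $X$ takes at most two values on $[0,T]$. Hence
\[
Z(\theta):=e^{\bbH_T(\theta)-\bbH_T(\theta^*)}=\exp\big(\Xi\cdot v(\theta)-\tfrac12d(\theta)^2\big),
\]
where $\Xi$ is conditionally standard Gaussian of dimension $3\sfp+3$.
(If $\tau=0$, its unused coordinates are added independently.)
In particular, $E_\calc[Z(\theta)]=1$.

Let $\Lambda=(\log T)^{2/3}$ and $V=|\{\theta\in\Theta;\,d(\theta)\le1\}|$.
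Since $d(\theta)\le C\sqrt T|\theta-\theta^*|$, (\ref{vol}) gives $V\ge cT^{-\sfp/2}$.
On $\{|\Xi|\le\Lambda\}$,
\[
\int_\Theta Z(\theta)d\theta\ge Ve^{-\Lambda-1/2},\qquad Z(\theta)\le e^{-4\Lambda^2}\ \text{ if }d(\theta)>4\Lambda .
\]
Both $e^{-\Lambda^2}$ and $P_\calc[|\Xi|>\Lambda]$ decay faster than every power of $T$.
So there are deterministic $\omega_T$, with $\omega_T=O(T^{-n})$ for every $n$, such that
\begin{equation}\label{post}
E_\calc\big[\Pi_T(d>4\Lambda)\big]\le\omega_T,\qquad
E_\calc\big[\Pi_T(F)\big]\le Ce^\Lambda\frac{|F|}V+\omega_T
\end{equation}
for every Borel set $F\subset\Theta$ determined by $X$.

\emph{Step 3: the distant peak has small relative volume.}
Suppose that $|\theta^*-z|\ge2\ep D$, and let
\[
F=\Big\{\theta\in\Theta;\ d(\theta)\le4\Lambda,\ \ \sqrt T|\theta-\theta^*|>\frac{4\sqrt2\,\Lambda}{c_0\ep}\Big\}.
\]
We claim that
\begin{equation}\label{ratio}
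|F|/V\le C\Lambda^{2\sfp}T^{-\kappa\sfp/2}.
\end{equation}
We may assume $F\ne\emptyset$. Since $T-\tau>T/2$, each $\theta\in F$ satisfies
\[
|\phi(\theta)-\phi(\theta^*)|\le4\sqrt2\,\Lambda/\sqrt T<c_0\ep|\theta-\theta^*|.
\]
By Lemma \ref{geom}(c), $|\theta-z|<2\ep D\le1$ and $|\theta^*-z|>5$.
Lemma \ref{geom}(a) then bounds the diameter of $F$ by $8\sqrt2\Lambda/\sqrt T$. Thus
\[
|F|\le C(\Lambda/\sqrt T)^\sfp .
\]
A point of $F$ has $|\theta-\theta^*|>4$ and $d(\theta)\le4\Lambda$, so $\tau\le\Lambda^2$.
Together with Lemma \ref{geom}(b), this gives
$d(\theta)\le C(\Lambda+\ep\sqrt T)|\theta-\theta^*|$ on $\Theta\cap B(\theta^*,1)$.
By (\ref{vol}),
\[
V\ge c(\Lambda+\ep\sqrt T)^{-\sfp}.
\]
The claim follows because $\ep\le CT^{-\kappa/2}$ and $\kappa\le1$.

\emph{Step 4: integration over the environment.}
Split the integral defining $R_T(q)$ over $\{d>4\Lambda\}$, $F$ and the rest of $\Theta$.
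If $|\theta^*-z|<2\ep D$, use instead $R_T(q)\le(D\sqrt T)^q$.
By (\ref{post}) and (\ref{ratio}), on $\mathcal A_T$,
\[
E_\calc[R_T(q)]\le C\Lambda^q\ell^{\kappa q/2}
+CT^{q/2}\Big(e^\Lambda\Lambda^{2\sfp}T^{-\kappa\sfp/2}+\omega_T+1_{\{|\theta^*-z|<2\ep D\}}\Big).
\]
The $\lambda$-integral of the indicator is at most $C\ep^\sfp\le CT^{-\kappa\sfp/2}$.
Also $e^\Lambda=T^{o(1)}$, and $\kappa q/2<a$ because $q<Q$.
Hence (\ref{mecke}) yields
\[
E_{\theta^*}[1_{\mathcal A_T}R_T(q)]\le T^{o(1)}\Big(T^{\kappa q/2-a}+T^{(q-\kappa\sfp)/2-a}\Big).
\]
The first exponent is negative, and so is the second by (\ref{kappa}).
The right-hand side tends to zero uniformly in $\theta^*$.
\end{proof}

\begin{proof}[Proof of (iii)]
We use Le Cam's two-point argument.
On $\mathcal E_T\cap\{|z|\ge7\}$, which has probability at least $cT^{-a}$, we have $\phi(\theta)=(\ep\theta,0,0,0,0)$ on $B(0,1)$ and $\ep\le T^{-\kappa/2}$.
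Let $h=\frac12T^{(\kappa-1)/2}\le\frac12$, and fix a unit vector $e$.
For $\theta\in B(0,1/2)$, put $\theta'=\theta+he$.
Given $X$ in this event, the laws of the data under $\theta$ and $\theta'$ have Kullback--Leibler divergence $T\ep^2h^2/2\le1/8$.
By Pinsker's inequality, their total variation distance is at most $1/4$. Consequently,
\[
P_\theta\big[|\delta_T-\theta|\ge h/2\,\big|\,X\big]+P_{\theta'}\big[|\delta_T-\theta'|\ge h/2\,\big|\,X\big]\ge\tfrac34 .
\]
Integrating over this event and over $\theta\in B(0,1/2)$, we obtain
\[
\int_\Theta E_\theta\big[|\sqrt T(\delta_T-\theta)|^q\big]d\theta\ge cT^{-a}(\sqrt Th/2)^q=c_qT^{\kappa q/2-a}.
\]
Since $\kappa=2a/Q$, this is (iii).
\end{proof}

\begin{remark}
Conditioning hides the separation.
In these models, $\{\tau\ge T/2\}$ belongs to $\calc$ and has probability tending to one by (\ref{mecke}).
On this event, both estimators have bounded moments of all orders, by (\ref{quad}) and Lemma \ref{good}.
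So all their $\calc$-conditional moments are bounded in probability, whatever the pair $(q_M,q_B)$.
\end{remark}

\end{document}
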